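# A resolution limit for instruments in a single-index model with many endogenous variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately a single-index model with $k$ endogenous regressors can be estimated when the instruments are the best possible. The only restriction on the instruments is that they leave a noise level $\sigma$ per regressor, measured by a conditional Rényi entropy. We find an explicit frequency $N_n$ such that, for large $n$, the minimax risk for the link over a Sobolev ball of order $\beta>1/2$ and radius $L$ is at least $(1-\varepsilon)L^2N_n^{-2\beta}$. This holds even if the index is known, for all directions outside a set whose measure is exponentially small in $k$. The bound is logarithmic in $n$ as soon as $k\ge\log n$. When $\log n=o(k^2)$ it is sharp, constant included, and is approached by explicit designs that are treated as known. If also $k=o(n)$, we obtain the exact threshold on the size of the link above which the best design allows uniformly consistent estimation of the index.

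**Key Words:** Endogeneity; exact minimax constant; Hausdorff–Young inequality; high dimension; ill-posed inverse problem; single-index model.

## 1 Introduction

This paper concerns the effect of the number of endogenous regressors on estimation in a single-index model. Such a model is attractive because its unknown function has only one argument. If the regressors are exogenous and the index is known, the link is a univariate regression function, and the number of regressors plays no role. If they are endogenous, the link is seen only through instruments. These are chosen without knowledge of the index, so they have to be informative about many linear combinations of the regressors at once.

An example is the Engel curve estimated by Birke et al. (2017). They explain the budget share of food by an index of three categories of expenditure, with income as instrument. A finer classification would give twenty or fifty endogenous regressors, and still a single unknown function of one variable. One would like to know whether good enough instruments could preserve the accuracy of the estimator.

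The model is
$$Y=h(X^t\vartheta)+U,\qquad \mathbb E(U|W)=0, \tag{1}$$
where $X\in\mathbb R^k$, $k\ge2$, the index $\vartheta$ is a unit vector, and the instrument $W$ has any dimension. We observe $n$ independent copies of $(W,X,Y)$ and call the law of $(X,W)$ the *design*. The link belongs to a Sobolev ball of order $\beta>1/2$ and radius $L$.

We optimize over all designs that leave a noise level $\sigma$ per regressor, in the sense of assumption (A.2) below. If $\log n=o(k^2)$, the smallest integrated squared error that a design can guarantee for every known direction is asymptotic to $L^2N_n^{-2\beta}$, where
$$\sigma^2N_n^2=\begin{cases}\dfrac{k\,\tau(2-\tau)}4, & n\le(e/2)^k,\\[2mm] k\,n^{2/k}/e^2, & n\ge(e/2)^k,\end{cases} \tag{2}$$
and in the first case $\tau\in(0,1]$ solves $\tau+\log(1-\tau/2)=(\log n)/k$. For $k\ge\log n$ we have $\sigma^2N_n^2\le\log n$. Hence, in most directions, all these designs give at best the logarithmic accuracy of a severely ill-posed problem. If moreover $k=o(n)$, the same formula with $n/k$ in place of $n$ determines which links are large enough for the index to be recovered.

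For exogenous regressors and fixed $k$, the univariate rate $n^{-2\beta/(2\beta+1)}$ is attainable even with an unknown index; see Gaïffas & Lecué (2007). Under endogeneity, Ai & Chen (2003) and Birke et al. (2017) give conditions for root-$n$ estimation of $\vartheta$, and Chen et al. (2014, Section 4.2 of the arXiv version) study its identification. Minimax rates in instrumental regression are due to Hall & Horowitz (2005) and Chen & Reiss (2011). Hoderlein & Holzmann (2011) treat normal designs, where the rates are logarithmic. In these results the dimension is fixed and the ill-posedness is that of a given design. Ai et al. (2026) consider many endogenous regressors, but study testing in a conditional moment distance. As far as we know, neither the best attainable risk for a growing number of regressors nor its exact constant has been determined.

A logarithmic rate is suggested by the approximate normality of typical projections (Sudakov, 1978; Diaconis & Freedman, 1984; Bobkov et al., 2018). The error of that approximation is in general a power of $1/k$, whereas the data detect effects of order $n^{-1/2}$, so it does not settle the matter when $k$ is near $\log n$. We instead bound the volume of the set of frequencies of $X$ that the instrument can predict, by the sharp Hausdorff–Young inequality of Beckner (1975). Related bounds on finite groups are the lemma of Chang (2002) and the results of Kirshner & Samorodnitsky (2021), where Hamming spheres play the role that balls play here. We use the reduction to indirect regression of Chen & Reiss (2011). That the bias determines the constant is familiar from supersmooth deconvolution (Efromovich, 1997).

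Section 2 defines the frequency $N_n$, the nearly optimal designs and the estimators. Section 3 contains the assumptions and the theorems. Section 4 gives numerical values of the limit, and Section 5 concludes. All theorems are proved in the Appendix.

## 2 Estimation

Let $\mathbb S$ be the unit sphere of $\mathbb R^k$ and $\mu$ the uniform probability on it. Write $\mathcal Fg(\xi)=\int g(x)e^{i\xi^tx}dx$, and let
$$\mathcal H=\Big\{h:\mathbb R\to\mathbb R\ ;\ \frac1{2\pi}\int(1+t^2)^\beta|\mathcal Fh(t)|^2dt\le L^2\Big\}.$$
Since $\beta>1/2$, these functions are uniformly bounded, and we take them continuous. Let $\|\cdot\|_I$ be the norm of $L_2(I)$, where $I=[-1,1]$. The distance of $h$ from the constants is $d(h)=\min_{c\in\mathbb R}\|h-c\|_I$.

For $v\ge0$ define
$$\tau(v)=1-\sqrt{(1-4v^2)_+},\qquad \Psi(v)=\int_0^v\frac{\tau(u)}u\,du .$$
Then $\Psi(v)=\tau(v)+\log(1-\tau(v)/2)$ for $v\le1/2$, and $\Psi(v)=1+\log v$ for $v\ge1/2$. For real $m>1$ put
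$$v_m=\Psi^{-1}\Big(\frac{\log m}k\Big),\qquad \tau_m=\tau(v_m),\qquad N_m=\frac{\sqrt k\,v_m}\sigma .$$
For $m=n$ this is (2).

We next describe the designs. Fix $\delta\in(0,1)$, and then $\omega$ so large that
$$\exp\Big\{\frac{14\sigma^2}{\omega^2}+\frac1{2\omega^2\delta^2}\Big\}<1+\delta. \tag{3}$$
Let $X\sim N(0,\omega^2I_k)$, let $B$ be uniform on the unit ball of $\mathbb R^k$, and let $S$ be uniform on $[(1+\delta)\sigma,(1+2\delta)\sigma]$, all independent. The instrument is
$$W=(Z,S),\qquad Z=X+\sqrt k\,SB. \tag{4}$$
Let $j(z)=\mathbb E e^{izB_1}$ and $G(t)=\mathbb E\,j(\sqrt k\,tS)^2$. The function $j$ has zeros, but the random radius makes $G$ positive. The weight functions
$$g_\xi(W)=\frac{j(\sqrt k\,|\xi|S)}{G(|\xi|)}\,e^{i\xi^tZ}$$
satisfy $\mathbb E(g_\xi(W)|X)=e^{i\xi^tX}$ and $\mathbb E|g_\xi(W)|^2=1/G(|\xi|)$. Therefore
$$M_n(\xi)=\frac1n\sum_{i=1}^nY_i\,g_\xi(W_i)$$
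is unbiased for $\mathbb E[h(X^t\vartheta)e^{i\xi^tX}]$.

For a known index, we estimate the link by
$$\widehat h(z)=\frac1{2\pi\phi(z)}\int_{|t|\le K_n}e^{-itz}M_n(t\vartheta)\,dt,\qquad K_m=\frac{N_m}{1+3\delta}, \tag{5}$$
where $\phi$ is the $N(0,\omega^2)$ density. This is a deconvolution estimator of the type of Fan & Truong (1993), with the weighting of Delaigle & Meister (2007). An unknown index is estimated, up to its sign, by a maximizer $\widehat\theta$ over $\mathbb S$ of
$$J_n(\theta)=\int_0^{K_{n/k}}\big|M_n(t\theta)-\overline Ye^{-\omega^2t^2/2}\big|\,\frac{dt}t, \tag{6}$$
where $\overline Y$ is the sample mean.

## 3 Asymptotic results

The constants $\beta>1/2$ and $L,\sigma,\sigma_U>0$ are fixed. We use the following assumptions.

**(A.1)** Model (1) holds with $h\in\mathcal H$ and $\mathbb E(U^2|W)\le\sigma_U^2$.

**(A.2)** Given $W$, the vector $X$ has a density $f(\cdot|W)$, and
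$$\big\{\mathbb E f(X|W)^{\tau_n}\big\}^{1/\tau_n}\le(2\pi e\sigma^2)^{-k/2}.$$

**(A.3)** $k=k_n$ and $\log n=o(k^2)$ as $n\to\infty$.

For a given design and $\theta\in\mathbb S$, define
$$R_n(\theta)=\inf_{\widetilde h}\,\sup\,\mathbb E\|\widetilde h-h\|_I^2 .$$
The supremum is over all links and errors satisfying (A.1) with $\vartheta=\theta$. The estimator may depend on $\theta$ and on the design.

**Remark 1** Assumption (A.2) bounds from below a conditional Rényi entropy of order $1+\tau_n$. By Jensen's inequality it follows from the same condition with any larger exponent. It thus holds if $\mathbb E\int f(x|W)^2dx\le(2\pi e\sigma^2)^{-k/2}$. In particular it holds if each regressor, given $W$ and the preceding regressors, has a density bounded by $(2\pi e\sigma^2)^{-1/2}$. No independence, smoothness or moment condition on $X$ is involved. Some such assumption is needed to exclude $W=X$.

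The first result holds in every dimension.

**Theorem 1.** Let $\varepsilon\in(0,1)$. There are $n_0$ and $C$, depending only on $\varepsilon,\beta,L,\sigma,\sigma_U$, such that for all $k\ge2$, $n\ge n_0$ and $A\ge1$, and every design satisfying (A.2),
$$R_n(\theta)\ge(1-\varepsilon)L^2(AN_n)^{-2\beta}$$
for all $\theta$ outside a set of $\mu$-measure at most $Ck^{-1/2}A^{-k}$.

The second result shows that, under (A.3), neither the constant nor the exponential order of the exceptional set can be improved. Let
$$\Theta_A=\{\theta\in\mathbb S\ ;\ 1-\theta_1^2\le A^{-2}\},$$
so that $\Theta_1=\mathbb S$. Under $\mu$ the variable $1-\theta_1^2$ has the Beta$((k-1)/2,1/2)$ law. Hence $\mu(\Theta_A)\ge ck^{-1/2}A^{-k}$ for an absolute constant $c>0$.

**Theorem 2.** Assume (A.3) and fix $A\ge1$. Then
$$\inf\ \sup_{\theta\in\Theta_A}R_n(\theta)=(1+o(1))\,L^2(AN_n)^{-2\beta},$$
where the infimum is over the designs satisfying (A.2). The same is true if (A.2) is imposed with exponent $1$. For $A=1$ and any $\varepsilon>0$, the design (4) and the estimator (5) are eventually within a factor $1+\varepsilon$ of this value, provided $\delta$ is small enough.

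Thus, knowing the index up to a fixed angle when the instruments are chosen changes only the constant. The last result concerns the index itself.

**Theorem 3.** Let $\varepsilon\in(0,1)$, $k\to\infty$ and $n/k\to\infty$.

(a) For large $n$ there are links $h_n\in\mathcal H$ with $d(h_n)\ge(1-\varepsilon)LN_{n/k}^{-\beta}$ and the following property. For any designs satisfying (A.2), there are errors satisfying (A.1) for each $\vartheta=\theta\in\mathbb S$, such that every $\mathbb S$-valued estimator $\widetilde\theta$ has
$$\int\mathbb E_\theta(\widetilde\theta^t\theta)^2\,d\mu(\theta)\to0 .$$
The estimator may depend on $h_n$ and on the design.

(b) Assume also (A.3), and take the design (4) with $\delta$ small enough. It satisfies (A.2) for large $n$, and for every $a>0$,
$$\mathbb E\big[1-(\widehat\theta^t\vartheta)^2\big]=o(N_{n/k}^{-a}).$$
This holds uniformly over $\vartheta\in\mathbb S$ and over the links and errors satisfying (A.1) with $d(h)\ge(1+\varepsilon)LN_{n/k}^{-\beta}$.

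**Remark 2** Suppose that $\log n=o(k)$. Then $\sigma^2N_n^2\sim\log n$, and the optimal risk over $\mathbb S$ is asymptotic to $L^2(\sigma^2/\log n)^\beta$. In this regime a jointly normal design is already nearly optimal.

To see this, replace $\sqrt kSB$ in (4) by a $N(0,(1+2\delta)^2\sigma^2I_k)$ vector, and use its characteristic function in the weights. For large $\omega$, the law of $X$ given $W$ is normal with covariance $s^2I_k$, where $s>\sigma$. The left side of (A.2) equals $\{2\pi s^2(1+\tau_n)^{1/\tau_n}\}^{-k/2}$, so (A.2) holds eventually, because $\tau_n\to0$. Moreover $G(t)=\exp\{-(1+2\delta)^2\sigma^2t^2\}$, which gives the conclusion of Lemma 4 below. The remaining proofs are unchanged.

**Remark 3** Only the endogenous regressors count. Suppose that the index also contains regressors that are functions of $W$, and that the coefficients of the $k$ endogenous ones have length $\ell\in(0,1]$. The additional regressors do not change the modulus of the conditional characteristic function of the index. Theorem 1 therefore holds with $N_n/\ell$ in place of $N_n$, the exceptional set now referring to the direction of the endogenous coefficients.

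**Remark 4** Theorem 3(a) does not conflict with the asymptotic normality result of Birke et al. (2017), where $k$, the design and the link are fixed. It shows how many observations may be needed before any estimator is informative. If $\log(n/k)=o(k)$, a link of small size $d=d(h)$ is at the threshold when $\log(n/k)\sim\sigma^2(L/d)^{2/\beta}$.

## 4 Numerical aspects

Table 1 evaluates formula (2). For every $k$ the entries have a direct meaning: by Lemma 1, the set of $\xi$ with $\mathbb E|\mathbb E(e^{i\xi^tX}|W)|^2\ge1/n$ has at most $2\sqrt k$ times the volume of a ball of radius $N_n$.

**Table 1:** Values of $\sigma N_n$.

| | $k=5$ | $k=10$ | $k=20$ | $k=50$ | $k\to\infty$ |
|---|---|---|---|---|---|
| $n=10^3$ | 3.27 | 2.32 | 2.32 | 2.53 | 2.63 |
| $n=10^6$ | 13.04 | 4.63 | 3.28 | 3.41 | 3.72 |
| $n=10^9$ | 51.90 | 9.24 | 4.64 | 3.94 | 4.55 |

Since $\Psi(v)\ge v^2$ on $[0,1]$ and $\Psi(1)=1$, an entry does not exceed its limit $\sqrt{\log n}$ once $k\ge\log n$. For $n=1000$ this takes only seven regressors. For $\beta=2$ and $k=50$, going from a thousand to a million observations divides $LN_n^{-\beta}$ by $1.8$, whereas the exogenous rate $n^{-2/5}$ is divided by $15.8$.

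## 5 Conclusions

Under the entropy condition (A.2), about $\log n$ endogenous regressors suffice to limit the link to logarithmic accuracy in most directions, whatever the instruments. For $\log n=o(k^2)$ we have found the exact best risk for the link and, when also $k=o(n)$, the exact threshold for recovering the index.

The upper bounds concern particular known designs, and other designs can be much worse. We do not claim that Theorem 1 is sharp when (A.3) fails, and in particular for fixed $k$. Finally, the lower bounds use errors that are only mean independent of $W$. It would be of interest to know how much can be gained under full independence.

## Appendix: Proofs

Four lemmas precede the proofs of the theorems. The letters $c$ and $C$ denote positive constants that may depend on the fixed parameters, but not on $n$, $k$, the index or the link.

Since $\min(2v^2,1)\le\tau(v)\le\min(4v^2,1)$, we have $1+\log v\le\Psi(v)\le2v^2$, and so
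$$\tfrac12\log m\le\sigma^2N_m^2\le k\,m^{2/k}. \tag{7}$$
By Stirling's formula, the volume $V_k$ of the unit ball satisfies
$$(2\pi e/k)^{k/2}\le2\sqrt k\,V_k. \tag{8}$$
Let $T_\theta h(W)=\mathbb E(h(X^t\theta)|W)$, $\varphi(\xi|W)=\mathbb E(e^{i\xi^tX}|W)$ and $\Phi(\xi)=\mathbb E|\varphi(\xi|W)|^2$. For a fixed $\eta\in(0,1)$ and $\Lambda>0$, put
$$\Phi_\Lambda(\theta)=\frac1{\eta\Lambda}\int_\Lambda^{(1+\eta)\Lambda}\Phi(t\theta)\,dt .$$

**Lemma 1.** Assume (A.2). Let $1<m\le n$ and $r=1/\tau_m\ge1$. Then
$$\int_{\mathbb R^k}(m\Phi)^r\le2\sqrt k\,V_kN_m^k\qquad\text{and}\qquad\int(m\Phi_\Lambda)^r\,d\mu\le\frac2{\eta\sqrt k}\Big(\frac{N_m}\Lambda\Big)^k .$$

*Proof.* Write $\tau=\tau_m$, $v=v_m$, $y=\tau/2$ and $p=1/(1-y)\in(1,2]$. The conjugate exponent of $p$ is $p'=2r$. Beckner's (1975) inequality states that, for $g\in L_p(\mathbb R^k)$,
$$\|\mathcal Fg\|_{p'}^2\le(2\pi)^{2k/p'}\gamma^k\|g\|_p^2,\qquad\gamma=\frac{p^{1/p}}{p'^{1/p'}}=y^y(1-y)^{-(1-y)}.$$
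Let $g$ be a probability density. Since $p-1\le\tau$, Jensen's inequality gives $\int g^p\le(\int g^{1+\tau})^{(p-1)/\tau}$, that is, $\|g\|_p^2\le\int g^{1+\tau}$.

As $\tau\le\tau_n$, assumption (A.2) also holds with exponent $\tau$. By Minkowski's inequality,
$$\|\Phi\|_r\le\mathbb E\|\varphi(\cdot|W)\|_{2r}^2\le(2\pi)^{k\tau}\gamma^k(2\pi e\sigma^2)^{-k\tau/2}.$$

We claim that $\Psi(v)+\log\gamma=\tau\log(ev)$. If $v\le1/2$, then $y(1-y)=v^2$, and the left side equals $2y+y\log\{y(1-y)\}$. If $v\ge1/2$, then $\tau=\gamma=1$. The claim holds in both cases, and it says that $(m\gamma^k)^r=(ev)^k$. Therefore
$$\int(m\Phi)^r\le(ev)^k\Big(\frac{2\pi}{e\sigma^2}\Big)^{k/2}=\Big(\frac{2\pi e}k\Big)^{k/2}N_m^k,$$
and (8) gives the first bound. By polar coordinates and Jensen's inequality,
$$\int(m\Phi)^r\ge kV_k\Lambda^{k-1}\,\eta\Lambda\int(m\Phi_\Lambda)^r\,d\mu,$$
which gives the second. □

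**Lemma 2.** There are functions $h_\Lambda\in\mathcal H$, not depending on $k$ or on the design, such that for every design and every $\theta$,
$$\|h_\Lambda\|_\infty^2\le L^2\Lambda^{1-2\beta},\qquad\mathbb E\,T_\theta h_\Lambda(W)^2\le L^2\Lambda^{1-2\beta}\Phi_\Lambda(\theta).$$
Moreover $\|h_\Lambda\|_I\ge d(h_\Lambda)=(1+o(1))L\{(1+\eta)\Lambda\}^{-\beta}$ as $\Lambda\to\infty$.

*Proof.* Take a real Schwartz function $\psi$ with $\|\psi\|_2=1$ and $\mathcal F\psi$ supported in $[-1/2,1/2]$. Put $\Delta=\eta\Lambda$, $\alpha=L\{1+(1+\eta)^2\Lambda^2\}^{-\beta/2}$ and
$$h_\Lambda(z)=\alpha\sqrt{2\Delta}\,\psi(\Delta z)\cos\{(\Lambda+\Delta/2)z\}.$$
The transform of $h_\Lambda$ is supported in $\Lambda\le|t|\le\Lambda+\Delta$, and $\|h_\Lambda\|_2=\alpha$. Hence $h_\Lambda\in\mathcal H$.

Fourier inversion gives $T_\theta h_\Lambda(W)=(2\pi)^{-1}\int\mathcal Fh_\Lambda(t)\varphi(-t\theta|W)\,dt$. By the Cauchy–Schwarz inequality its second moment is at most $\alpha^2\Delta\,\Phi_\Lambda(\theta)/\pi$. In the same way $\|h_\Lambda\|_\infty^2\le\alpha^2\Delta/\pi$.

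Finally, $\int_{I^c}h_\Lambda^2\le2\alpha^2\int_{|x|>\Delta}\psi^2=o(\alpha^2)$ and $\|h_\Lambda\|_1=O(\alpha\Delta^{-1/2})=o(\alpha)$. Thus $d(h_\Lambda)\sim\alpha$. □

The next two lemmas concern the design (4).

**Lemma 3.** For large $k$, the design (4) satisfies (A.2) with exponent $1$, and hence with exponent $\tau_n$.

*Proof.* Let $f_X$ be the density of $X$. By Jensen's inequality and $\mathbb EB=0$, the density of $Z$ given $S$ is at least $f_X(z)\exp\{-kS^2/(2\omega^2)\}$. Bayes' formula gives
$$f(X|W)\le\frac{f_X(X)}{f_X(Z)}\cdot\frac{\exp\{kS^2/(2\omega^2)\}}{V_k(\sqrt kS)^k}.$$
For fixed $x$ we have $\mathbb E[f_X(X)/f_X(X+x)]=\exp(|x|^2/\omega^2)$. Using $(1+\delta)\sigma\le S\le3\sigma$ and (8), we obtain
$$\mathbb Ef(X|W)\le2\sqrt k\,\Big(\frac{e^{14\sigma^2/\omega^2}}{1+\delta}\Big)^k(2\pi e\sigma^2)^{-k/2}.$$
The result follows from (3). □

**Lemma 4.** Assume (A.3), and let $m\to\infty$ with $m\le n$. Put $\underline G_m=\inf_{0\le t\le K_m}G(t)$. Then $m\,\underline G_m/N_m^a\to\infty$ for every $a>0$.

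*Proof.* Let $\nu=k/2$. The function $z^\nu j(z)$ is a multiple of the Bessel function of the first kind of order $\nu$, and $j''+(k+1)j'/z+j=0$ (Watson, 1944).

We first show that
$$j(z)^2\ge e^{-k\Psi(z/k)},\qquad0\le z\le\nu. \tag{9}$$
As long as $j>0$, the function $\rho=-j'/j$ satisfies $\rho'=1+\rho^2-(k+1)\rho/z$, and $\rho(z)\sim z/(k+2)$ near zero. The function $\rho_*(z)=\Psi'(z/k)/2$ is positive and increasing on $(0,\nu)$. It satisfies $1+\rho_*^2-k\rho_*/z=0$, and $\rho_*(z)\sim z/k$ near zero. So $\rho<\rho_*$ initially. At a first point of contact we would have $\rho'=-\rho_*/z<0\le\rho_*'$, which is impossible. Integrating $\rho\le\rho_*$ gives (9), and shows that $j$ does not reach zero on $[0,\nu]$.

Next let $z\ge\nu$ and $b(z)=(z/\nu)^\nu j(z)$. Bessel's equation gives Lommel's identity
$$z^2b'(z)^2+(z^2-\nu^2)b(z)^2=\int_0^z2x\,b(x)^2dx .$$
Keeping only $x\le\nu$ and using (9), we get
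$$z^2\{b(z)^2+b'(z)^2\}\ge\frac{\nu^2}{\nu+1}e^{-k\Psi(1/2)}\ge\frac k4e^{-k\Psi(1/2)}.$$
On $[z,z+1]$, Bessel's equation also gives $|b''|\le|b|+|b'|$. On any unit interval we have the interpolation inequality $\|b\|_\infty+\|b'\|_\infty\le\frac12\|b''\|_\infty+C\|b\|_2$. Hence $b(z)^2+b'(z)^2\le C\int_z^{z+1}b^2$. Since $\Psi(v)=\Psi(1/2)+\log(2v)$ for $v\ge1/2$, it follows that
$$\int_z^{z+1}j^2\ge\frac{ck}{z^2}\,e^{-k\Psi((z+1)/k)},\qquad z\ge\nu. \tag{10}$$

The variable $\sqrt k\,tS$ is uniform on an interval with right endpoint $(1+2\delta)\sigma\sqrt k\,t$. If the midpoint is at most $\nu$, apply (9) on the lower half. Otherwise the upper half lies in $[\nu,\infty)$ and has length at least $\nu\delta/6$, which exceeds $1$ for large $k$. Disjoint unit intervals then fill at least half of it, and (10) applies to each. In both cases
$$G(t)\ge\frac c{1+t^2}\exp\Big\{-k\Psi\Big(\frac{(1+2\delta)\sigma t}{\sqrt k}\Big)\Big\}.$$

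With $\lambda=(1+2\delta)/(1+3\delta)<1$, this yields
$$m\,\underline G_m\ge\frac c{N_m^2}\exp\Big\{k\int_{\lambda v_m}^{v_m}\frac{\tau(u)}u\,du\Big\}\ge\frac c{N_m^2}\exp\{c\min(N_m^2,k)\}.$$
By (7) and (A.3), $N_m\to\infty$ and $\log N_m=o(k)$. So $\min(N_m^2,k)/\log N_m\to\infty$. □

For the lower bounds, let $P_{h,\theta}$ be the law of the sample when
$$Y=T_\theta h(W)+e,\qquad e\sim N(0,\sigma_U^2/2)\ \text{ independent of }(X,W).$$
Then $U=T_\theta h(W)-h(X^t\theta)+e$ has conditional mean zero. Thus (A.1) holds if $h\in\mathcal H$ and $\|h\|_\infty^2\le\sigma_U^2/2$, which is true of $\pm h_\Lambda$ for large $\Lambda$. The Kullback–Leibler divergence is
$$\mathrm{KL}(P_{h,\theta},P_{\bar h,\theta})=n\sigma_U^{-2}\,\mathbb E\,T_\theta(h-\bar h)(W)^2. \tag{11}$$

**Proof of Theorem 1.** Choose $\eta$ with $(1+\eta)^{-2\beta}>1-\varepsilon$, and let $\Lambda=AN_n$. By (7), $\Lambda\to\infty$ as $n\to\infty$, uniformly in $k$ and $A$.

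By Lemma 1 and Markov's inequality, $n\Phi_\Lambda(\theta)\le1$ outside a set of measure at most $2\eta^{-1}k^{-1/2}A^{-k}$. For such $\theta$, Lemma 2 and (11) bound the divergence between $P_{h_\Lambda,\theta}$ and $P_{-h_\Lambda,\theta}$ by $C\Lambda^{1-2\beta}$. By Pinsker's inequality their total variation distance $\mathrm{TV}$ tends to zero uniformly.

Every estimator satisfies $\|\widetilde h-h_\Lambda\|_I^2+\|\widetilde h+h_\Lambda\|_I^2\ge2\|h_\Lambda\|_I^2$. Integrating against the minimum of the two laws gives
$$R_n(\theta)\ge(1-\mathrm{TV})\|h_\Lambda\|_I^2\ge(1-o(1))L^2\{(1+\eta)AN_n\}^{-2\beta}.\qquad\square$$

**Proof of Theorem 2.** Apply Theorem 1 with $(1+\varepsilon)A$ in place of $A$. For large $k$ the exceptional set has smaller measure than $\Theta_A$. Since $\varepsilon$ is arbitrary, the lower bound follows.

For the upper bound, take the design (4), and allow the known index $\vartheta$ to have any length $\ell\in[\delta,2]$. Let $\phi_\ell$ be the $N(0,\omega^2\ell^2)$ density. Define $\widehat h$ by (5), with $\phi_\ell$ and $K_n/\ell$ in place of $\phi$ and $K_n$. Let $Q$ be the projection in $L_2(\mathbb R)$ onto the frequencies $|t|>K_n/\ell$.

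We have $\mathbb EM_n(t\vartheta)=\mathcal F(h\phi_\ell)(t)$ and $\mathbb E(Y^2|W)\le C$. Plancherel's identity gives
$$\mathbb E\|(\widehat h-h)\phi_\ell\|_2^2\le\|Q(h\phi_\ell)\|_2^2+\frac{CN_n}{n\,\underline G_n}.$$
The last term is $o(N_n^{-2\beta})$ by Lemma 4. For the first, write $\phi_\ell(z)=\phi_\ell(0)\,\mathbb Ee^{i\zeta z}$ with $\zeta\sim N(0,(\omega\ell)^{-2})$. By Minkowski's inequality,
$$\|Q(h\phi_\ell)\|_2\le\phi_\ell(0)L\,\mathbb E\{1+(K_n/\ell-|\zeta|)_+^2\}^{-\beta/2}=(1+o(1))\,\phi_\ell(0)L(K_n/\ell)^{-\beta}. \tag{12}$$
By (3), $\phi_\ell(0)\le(1+\delta)\phi_\ell(z)$ on $I$. Hence, uniformly in $\vartheta$, the link and the errors,
$$\mathbb E\|\widehat h-h\|_I^2\le(1+o(1))(1+\delta)^2(1+3\delta)^{2\beta}L^2(N_n/\ell)^{-2\beta}. \tag{13}$$
With $\ell=1$ and Lemma 3, this settles the case $A=1$.

For $A>1$, use the regressors $DX$, where
$$D=\mathrm{diag}\big(\delta,\delta^{-1/(k-1)},\dots,\delta^{-1/(k-1)}\big).$$
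Since $\det D=1$, the conclusion of Lemma 3 still holds. The index is $X^t(D\theta)$, and for $\theta\in\Theta_A$,
$$\delta^2\le|D\theta|^2\le\delta^2+(1+o(1))A^{-2}.$$
Apply (13) with $\vartheta=D\theta$, let $n\to\infty$, and then let $\delta\to0$. □

**Proof of Theorem 3.** Write $m=n/k$, $N=N_m$ and $K=K_m$. By (7), $N\to\infty$.

(a) Choose $\eta$ with $(1+\eta)^{-\beta}>1-\varepsilon$, and let $h_n$ be the function of Lemma 2 with $\Lambda=N$. It has the required size for large $n$. Draw $\theta$ from $\mu$ and the sample from $P_{h_n,\theta}$, and let $\mathcal I$ be their mutual information.

The law $P_{0,\theta}$ does not depend on $\theta$, so $\mathcal I$ is at most the average divergence from it. For large $k$, Lemma 1 and Jensen's inequality give $\int m\Phi_N\,d\mu\le1$. By (11) and Lemma 2,
$$\mathcal I\le CnN^{1-2\beta}\int\Phi_N\,d\mu\le CkN^{1-2\beta}=o(k).$$

For a fixed unit vector $x$, the moments of $k(x^t\theta)^2$ under $\mu$ are at most those of a $\chi_1^2$ variable. Hence $\int\exp\{k(x^t\theta)^2/4\}\,d\mu(\theta)\le\sqrt2$. We apply the entropy inequality $\mathbb E_Pg\le\mathrm{KL}(P,P')+\log\mathbb E_{P'}e^g$, where $P$ is the joint law of $\theta$ and the sample, and $P'$ is the product of its marginals. This gives
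$$\frac k4\int\mathbb E_\theta(\widetilde\theta^t\theta)^2\,d\mu(\theta)\le\mathcal I+\log\sqrt2=o(k).$$

(b) Choose $\delta$ with $(1+\delta)(1+3\delta)^\beta<1+\varepsilon$. Assumption (A.2) holds by Lemma 3.

Let $u=(h-\mathbb EY)\phi$. By (3), $\|u\|_2\ge\phi(0)d(h)/(1+\delta)$. As in (12), the part of $u$ with frequencies $|t|>K$ has norm at most $(1+o(1))\phi(0)LK^{-\beta}$, since the constant $\mathbb EY$ contributes only a Gaussian tail. The assumption on $d(h)$ therefore gives
$$\int_0^K|\mathcal Fu|^2\ge cN^{-2\beta}. \tag{14}$$

Let $s^2=1-(\theta^t\vartheta)^2$. The expression inside the modulus in (6) has mean $\mathcal Fu(t\,\theta^t\vartheta)e^{-\omega^2s^2t^2/2}$. Let $J(\theta)$ be the integral (6) with this mean inserted. The substitution $x=t|\theta^t\vartheta|$ gives
$$J(\theta)\le\int_0^K|\mathcal Fu(x)|\,e^{-\omega^2s^2x^2/2}\,\frac{dx}x,$$
with equality at $\theta=\vartheta$. If $\theta^t\vartheta=0$, the inequality holds because $\mathcal Fu(0)=0$. For $0<x\le K$ we also have $|\mathcal Fu(x)|\le C\min(x,1)\le CK\min(x^2,1)/x$. Hence, by (14),
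$$J(\vartheta)-J(\theta)\ge cs^2\int_0^K|\mathcal Fu(x)|\min(x^2,1)\,\frac{dx}x\ge cs^2N^{-2\beta-1}. \tag{15}$$

It remains to bound $J_n-J$. Fix $t\in(0,K]$ and let $w_t=j(\sqrt k\,tS)/G(t)$. The expression inside the modulus in (6) is the sample mean of
$$Yw_t\,(e^{it\theta^tZ}-1)+Y(w_t-e^{-\omega^2t^2/2}).$$

Given the data, the real and imaginary parts of the first term are 1-Lipschitz functions of $tYw_t\theta^tZ$ that vanish at zero. By the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12), applying such functions at most doubles the expected supremum of the modulus of a Rademacher sum. After symmetrization, the expected supremum over $\theta\in\mathbb S$ of the modulus of the centred sample mean of this term is therefore at most
$$Ct\,\Big\{\frac{\mathbb E(Y^2w_t^2|Z|^2)}n\Big\}^{1/2}\le Ct\,\Big\{\frac k{nG(t)}\Big\}^{1/2}.$$
Here we used $\mathbb E(Y^2|W)\le C$, $\mathbb E(|Z|^2|S)\le Ck$ and $\mathbb Ew_t^2=1/G(t)$.

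The second term does not depend on $\theta$, and its second moment is at most $Ct^2/G(t)$. For small $t$ this follows from $0\le1-j(\sqrt k\,tS)\le t^2S^2/2$. For the other $t$ it follows from $\mathbb Ew_t^2=1/G(t)\ge1$.

Integrating against $dt/t$, we obtain
$$\mathbb E\sup_{\theta\in\mathbb S}|J_n(\theta)-J(\theta)|\le CN(m\,\underline G_m)^{-1/2}.$$
Since $J(\vartheta)-J(\widehat\theta)\le2\sup|J_n-J|$, inequality (15) gives
$$\mathbb E\big[1-(\widehat\theta^t\vartheta)^2\big]\le CN^{2\beta+2}(m\,\underline G_m)^{-1/2}.$$
By Lemma 4 this is $o(N^{-a})$ for every $a>0$. □
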